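\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\vs}{\varsigma}
\newcommand{\br}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Estimation of the Pointwise H\"older Exponent of Hidden Multifractional Brownian Motion Using Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the minimax rate for estimating $H(t_0)$ from $N$ equally spaced values of $Y(t)=\Phi(\theta(t)B_{H(t)}(t))$, where $B_{H(\cdot)}$ is a multifractional Brownian motion and $\theta,\Phi$ are unknown. For $H,\theta\in C^2$ the rate is $N^{-2/5}(\log N)^{-1/5}$, and our estimator is asymptotically normal at this rate. We also obtain the exact rate for $H\in C^p$, $\theta\in C^q$ and all $p,q\ge2$. The estimator uses only ranks, so $\Phi$ may be any strictly monotone function. The matching lower bounds hold even when $\Phi$ is known.\\
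\textbf{keywords:} Pointwise H\"older exponent; multifractional process; minimax rate; ranks; level crossings
\end{abstract}

\section{Introduction}

Fractional Brownian motion (fBm) is equally rough at all times. Multifractional Brownian motion (mBm), due to Peltier and L\'evy V\'ehel (1995) and Benassi et al. (1997), allows the roughness to vary. We use its harmonizable form
\begin{equation}\label{mBm}
B_{H(t)}(t)=\int_{\mathbb R}\frac{e^{\ii t\xi}-1}{|\xi|^{H(t)+1/2}}\dd\widetilde W(\xi),
\end{equation}
where $\dd\widetilde W$ is the Fourier transform of a real white noise, normalized so that $\E|\int f\dd\widetilde W|^2=\int|f|^2$. For smooth $H$, the pointwise H\"older exponent at $t_0$ is almost surely $H(t_0)$. In applications such as stochastic volatility the Gaussian process is seen only through an unknown link function. This led Jin, Peng and Schellhorn (2015) to the hidden model
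\begin{equation}\label{model}
Y(t)=\Phi(X(t)),\qquad X(t)=\theta(t)B_{H(t)}(t),\qquad t\in[0,1].
\end{equation}
They assume that $H,\theta,\Phi$ are $C^2$ and that $|\Phi'|$ is bounded above and away from zero. With $N$ observations and the best tuning, their Theorem 3.2 gives the rate $N^{-H(t_0)/(4H(t_0)+2)}$ up to logarithms. This exponent is below $1/6$. Peng and Zhao (2018) treat links of the form $\Phi(t,x)$, and their exponent also tends to zero with $H(t_0)$. Chan and Wood (2004) studied unknown smooth links for stationary fields.

More is known when there is no link. Following Coeurjolly (2005), Bardet and Surgailis (2013) proved central limit theorems at rates arbitrarily close to $N^{-2/5}$ for Gaussian processes with $C^2$ parameters. For $H\in C^p$ and a constant scale, Shen and Hsing (2020) found the minimax rate $(N\log^2N)^{-p/(2p+1)}$. For It\^o mBm with a varying scale, Mies and Wilkens (2025) obtained $N^{-p/(2p+1)}$. The logarithmic gain of Shen and Hsing, like that of Brouste and Fukasawa (2018) for fBm with known scale, comes from the size $\theta(t)N^{-H(t)}$ of the increments.

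In (\ref{model}) this size is distorted by a rough unknown factor, which is $\Phi'(X(t))$ when $\Phi$ is smooth. We show that the distortion can be removed, with no smoothness assumption on $\Phi$. The idea is to compare the path near $t_0$ with distant pieces of the path that visit the same levels. This yields the exact minimax rate in (\ref{model}), logarithm included, and shows that hiding the process does not change it.

\subsection{Statistical setting}

Fix $t_0\in(0,1)$, real numbers $p,q,K\ge2$ and $\tau\in(0,1/2)$. Write $[\cdot]$ for the integer part. The class $C^p([0,1])$ consists of the functions with $[p]$ continuous derivatives, the last being $(p-[p])$-H\"older if $p\notin\mathbb N$, and carries its usual norm. We assume the following.
\begin{description}
\item[$-$] The pair $(H,\theta)$ belongs to the class $\mathcal F$ defined by
$$\tau\le H\le1-\tau,\qquad\|H\|_{C^p}\le K,\qquad\|\theta\|_{C^q}\le K,\qquad|\theta(t_0)|\ge1/K.$$
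\item[$-$] The function $\Phi$ is strictly monotone. It need not be continuous.
\item[$-$] The values $Y(i/N)$, $0\le i\le N$, are observed.
\end{description}
We will prove (Theorems \ref{main} and \ref{lower}) that the minimax rate for $H(t_0)$ is
\begin{equation}\label{rate}
r_N=N^{-\frac p{2p+1}}\times
\begin{cases}
1&\text{if }q<p,\\
(\log N)^{-\frac1{2p+1}}&\text{if }q=p,\\
(\log N)^{-\frac{2p}{2p+1}}&\text{if }q>p.
\end{cases}
\end{equation}

\subsection{Methodology and notation}\label{method}

Throughout, $N$ is large, and constants and $\cO$, $o$, $\cO_\PP$, $o_\PP$ terms are uniform over $\mathcal F$ unless we say otherwise. The symbol $\tO$ hides a power of $\log N$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. We replace $t_0$ by $[Nt_0]/N$, which changes $H(t_0)$ by $\cO(1/N)$. We write $Y_x,H_x,\theta_x$ for the values at time $t_0+x/N$. The tuning sequences are
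\begin{gather*}
n_1=\big[N^{\frac{2p}{2p+1}}(\log N)^{-\frac2{2p+1}}\big],\qquad n_2=[r_N^{-2}],\qquad b=\big[n_2e^{\sqrt{\log N}}\big],\qquad\varphi=\big\lceil(\log N)^{2/\tau}\big\rceil,\\
\rho=N^{-\frac1{4p+2}},\qquad\zeta=\rho^\tau,\qquad M=[\rho^{-\tau/4}],\qquad R=[M^{\tau/2}].
\end{gather*}
Since $b=N^{1+o(1)}\rho^2$ and $MR\le\rho^{-\tau/2}$, the estimator below uses only indices in $[-N\rho/2,N\rho/2]$.

For sequences $u,f$ put $u(f)=\sum_iu_if_i$. We say that $u$ has \emph{order $n$} if it is supported on $\cO(n)$ consecutive indices and $\max|u_i|=\cO(1/n)$. Let $u^{(n)}_i=n^{-1}\mathsf w_n(i/n)\one_{\{|i|\le n\}}$, where $\mathsf w_n$ is the polynomial of degree at most $[p]$ such that
$$\sum_iu_i^{(n)}i^k=\one_{\{k=0\}},\qquad0\le k\le[p].$$
By convergence of the Gram matrices, $\mathsf w_n$ tends to the polynomial $\mathsf w$ of degree at most $[p]$ with $\int_{-1}^1\mathsf w(x)x^k\dd x=\one_{\{k=0\}}$ for these $k$. In particular $u^{(n)}$ has order $n$. Finally, let
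$$C_0(\alpha)=\int_{\mathbb R}\frac{|e^{\ii\xi}-1|^2}{|\xi|^{\alpha+1}}\dd\xi,\qquad\psi(x)=\frac2\pi\arcsin(2^{2x-1}-1).$$
The inverse $\psi^{-1}:[-1/3,1]\to[0,1]$, extended by constants, is Lipschitz on $\mathbb R$.

The estimator is built in four steps.
\begin{description}
\item[Step 1: a filter acting on the lag.] Let $T_{i,k}=\mathrm{sgn}\big((Y_i-Y_{i-k})(Y_{i+k}-Y_i)\big)$. For an fBm of index $x$ its mean is $\psi(x)$. Apply $\psi^{-1}$ to the average of $T_{i,1}$ over $|i|\le N\rho/4$, project the result on $[\tau,1-\tau]$, and round it down to the grid $\tau+\zeta\mathbb Z$. Call the outcome $\widehat\eta$. With $D=3\lceil4/\tau\rceil$ and $\nu=\lceil(4p+2)/\tau\rceil$, define
\begin{equation}\label{Q}
Q_\eta(z)=\prod_{\substack{m,m'\ge0\\1\le m+m'\le D}}\left(\frac{z-2^{m\eta+m'(1-\eta)}}{1-2^{m\eta+m'(1-\eta)}}\right)^{\nu}=\sum_ra_{2^r}z^r .
\end{equation}
The \emph{lags} are the finitely many powers of two $k=1,2,4,\dots,k^*$ that index the coefficients $a_k$. Thus $\sum_ka_k=1$ and $\sum_ka_kk^x=Q_\eta(2^x)$. The following steps use $\eta=\widehat\eta$.

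\item[Step 2: estimation from signs.] Put
$$T_i=\sum_ka_kT_{i,k},\qquad\widetilde H_n=\psi^{-1}\big(u^{(n)}(T)\big).$$
If $q<p$, our estimator is $\widehat H_N=\widetilde H_{n_2}$. If $q\ge p$ we continue.

\item[Step 3: a rough profile of the scale.] Define the weighted crossing counts
$$G_{ij}=\sum_ka_kk^{-\eta}\one_{\{(Y_i-Y_j)(Y_{i+k}-Y_j)<0\}},\qquad\br uv=\sum_{i,j}u_iv_jG_{ij}.$$
This bracket is not symmetric: it counts crossings, at the times weighted by $u$, of the levels observed at the times weighted by $v$.

A \emph{block} of centre $j_0$ and radius $n$ is a set $\{j:|j-j_0|\le n\}$. On a block put $x_j=(j-j_0)/n$, and cut it into consecutive cells of $[n/\varphi^2]$ indices, the last possibly shorter. Fix disjoint closed intervals $I_1,\dots,I_{[p]}\subset(-1,1)$ of positive length. Let $\mathcal P_r$ be the set of pairs $i<j$ with $x_i,x_j\in I_r$ whose cells are separated by at least $\varphi$ other cells. Put
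$$\mathcal E_r(f)=\sum_{(i,j)\in\mathcal P_r}(f_jG_{ji}-f_iG_{ij}),\qquad\mathsf M=\big(\mathcal E_r(x^k)\big)_{1\le r,k\le[p]}.$$
Solve the linear equations $\mathcal E_r(P)=0$, $1\le r\le[p]$, for $P_j=1+\sum_{k=1}^{[p]}\pi_kx_j^k$. The solution is \emph{accepted} if the least singular value of $\mathsf M$ is at least $n^{2-\eta}/\varphi^2$ and $|\pi|\le1/\log N$. Otherwise set $P=0$. We call $P$ the \emph{profile} of the block.

\item[Step 4: comparison through distant blocks.] Let $u=u^{(n_1)}$ and $u'=u^{(n_2)}$, and let $P^\circ$ be the profile of $\{|j|\le n_2\}$. Let $J_m$ be the block of centre $mRb$ and radius $b$. For $1\le|m|\le M$, let $P^m$ be its profile and $v^m=\one_{J_m}/(2b+1)$. Put
\begin{gather*}
D_m=\br{P^\circ u'}{v^m}\br{P^mv^m}{u},\qquad W_m=\br{P^\circ u}{v^m}\br{P^mv^m}{u'}-D_m,\\
\widehat\Delta=\sum_mW_m\Big/\sum_mD_m,
\end{gather*}
with $\widehat\Delta=0$ if the denominator vanishes. Our estimator is
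\begin{equation}\label{est}
\widehat H_N=\widetilde H_{n_2}-\frac{\widehat\Delta}{\Lambda'(\eta)},\qquad\Lambda(x)=x\log N-\tfrac12\log C_0(2x)-\log Q_\eta(2^{x-\eta}).
\end{equation}
\end{description}

When $q\ge p$, the window $n_2$ is so wide that $\widetilde H_{n_2}$ is dominated by its bias. The same bias appears in the logarithm of the size of the increments, magnified by $\log N$. Step 4 measures it there and subtracts it.

None of these statistics changes when a strictly monotone map is applied to the data. In proving upper bounds we therefore take $Y=X$ and $\theta_0>0$.

Several ingredients are known. The average of $T_{i,1}$ gives the zero-crossing estimator, whose invariance under monotone maps is stressed by Sinn and Keller (2011). Its rate deteriorates for $H>3/4$ (Betken et al. 2021). The filter (\ref{Q}) is a form of Richardson extrapolation, and rounding the pilot is Le Cam's device. For the relation between crossings and local times see Aza\"is and Wschebor (1996). Lemma \ref{dec} is a version for mBm of the local independence theorem of Norros and Saksman (2009). The main new step is the recovery of scale ratios from ranks in Theorem \ref{scale}.

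\section{Some preliminary results}

\subsection{The covariance structure of the increments of $X$}

For real $|x|,|y|\le N\rho$ put
$$\sigma_x=\theta_xC_0(2H_x)^{1/2}N^{-H_x},\qquad s_x=\frac{\sigma_x}{\sigma_0},\qquad Z_x=\frac{X(t_0+x/N)}{\sigma_0},\qquad V(x,y)=\E(Z_x-Z_y)^2.$$
Then $s_x=1+\cO(\rho\log N)$. A \emph{contrast} is a real sequence $\lambda$ supported in $[-N\rho,N\rho]$ with zero sum. We write $Z(\lambda)=\sum\lambda_iZ_i$.

\begin{proposition}\label{cov}
\begin{description}
\item[(a)] If $|x-y|\ge1$ and $0\le m,m'\le2$, then $|\partial_x^m\partial_y^{m'}V(x,y)|\le C|x-y|^{2H_0-m-m'}$.
\item[(b)] There are numbers $\beta_i=\cO(N^{2H_0-2})$ such that, for integers $x,y$ within a bounded distance of $i$,
$$V(x,y)=s_i^2\big(|x-y|^{2H_i}+\beta_i|x-y|^2\big)+\cO(N^{-1}\log N).$$
\item[(c)] There is a standard fBm $\mathsf B$ of index $H_0$ such that $\|Z(\lambda)-\mathsf B(\lambda)\|_2\le C\rho^\tau\|\mathsf B(\lambda)\|_2$ for every contrast $\lambda$.
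\end{description}
\end{proposition}
The proof is in the appendix. By (c), $V(i,j)=|i-j|^{2H_0}(1+o(1))$. Hence the inequalities
\begin{equation}\label{reg}
|Z_i-Z_j|\le|i-j|^{H_0}\log N
\end{equation}
hold simultaneously outside an event of probability $\cO(N^{-r})$ for every $r$. The next lemma includes the local nondeterminism known for fBm from Pitt (1978).

\begin{lemma}\label{lnd}
\begin{description}
\item[(a)] For every contrast $\lambda$, real $x$ and $n\ge1$, we have $\big|\sum_i\lambda_i(1-|i-x|/n)_+\big|\le Cn^{-H_0}\|Z(\lambda)\|_2$.
\item[(b)] If $j$ is at distance at least $n\geq1$ from a set of indices containing $j'$, then the variance of $Z_j-Z_{j'}$ given the increments of $Z$ within that set is at least $cn^{2H_0}$.
\item[(c)] For $r,n,y\ge1$, we have $\big\|\#\{j:|j-i|\le n,\ |Z_j-Z_i|\le y\}\big\|_r\le C_r\,y\,n^{1-H_0}$.
\end{description}
\end{lemma}
\textbf{Proof.} We have $C_0(2H_0)\|\mathsf B(\lambda)\|_2^2=\int|\widehat\lambda(\xi)|^2|\xi|^{-2H_0-1}\dd\xi$. The tent function $f$ in (a) satisfies $\int|\widehat f(\xi)|^2|\xi|^{2H_0+1}\dd\xi\le Cn^{-2H_0}$. The Cauchy--Schwarz inequality and Proposition \ref{cov}(c) give (a). For (b), apply (a) with $x=j$ to the prediction error.

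For (c), treat each side of $i$ separately and take $r$ to be an integer. If $i=j_0\le j_1\le\dots\le j_r$, successive conditioning and (b) give
$$\PP\big(|Z_{j_k}-Z_{j_{k-1}}|\le2y\text{ for all }k\big)\le\prod_kCy(1+j_k-j_{k-1})^{-H_0}.$$
Summing over the $j_k$ completes the proof. $\square$

\subsection{Identification of $H(t_0)$ from the signs of the increments}

Call a deterministic $\eta\in[\tau,1-\tau]$ \emph{admissible} if $|\eta-H_0|\le2\zeta$. Unless $\widehat\eta$ is mentioned, our statistics are computed with an admissible $\eta$. Put $\bar T_i=T_i-\psi(H_i)$ and $\kappa=\frac12\min\{\tau,1/(4p+2)\}$.

\begin{proposition}\label{signs}
Let $|i|,|j|\le N\rho/2$ and $d=|i-j|$. Then
$$\big|\E(T_{i,1}-\psi(H_i))(T_{j,1}-\psi(H_j))\big|\le C(1+d)^{-2\tau},\qquad|\E\bar T_i\bar T_j|\le C(1+d)^{-1-\kappa}.$$
The second bound also holds if $T_i$ and $T_j$ use different admissible values of $\eta$.
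\end{proposition}
The proof is in the appendix. By the first bound, the pilot of Step 1 before rounding has $L^2$ error $\cO(\rho+(N\rho)^{-\tau})=\cO(\zeta^2)$. Therefore
\begin{equation}\label{pilot}
\PP(|\widehat\eta-H_0|>2\zeta)\le C\zeta^2.
\end{equation}
At most five grid points are admissible. So every $\cO_\PP$ or $o_\PP$ bound proved for admissible $\eta$ also holds for $\widehat\eta$.

We need an elementary bias formula. Let $n_1\le n\le b$, $h=n/N$, and let $f$ be a scalar or vector function with bounded $C^p$ norm. Suppose that the derivatives of a function $\Xi$ up to order $[p]+1$ are $\tO(1)$ within distance $1/\log N$ of $f_0=f(t_0)$. Then
\begin{equation}\label{bias}
u^{(n)}(f)-f_0=\cO(h^p),\qquad u^{(n)}(\Xi\circ f)-\Xi(f_0)=\nabla\Xi(f_0)\cdot\big(u^{(n)}(f)-f_0\big)+\tO(h^{[p]+1}).
\end{equation}
To see this, let $f^*$ be the Taylor polynomial of $f$ of degree $[p]$ at $t_0$, so that $f-f^*=\cO(h^p)$ on the window. Then $u^{(n)}(f^*)=f_0$ and $u^{(n)}(\Xi\circ f^*)=\Xi(f_0)+\tO(h^{[p]+1})$, while $\Xi\circ f-\Xi\circ f^*=\nabla\Xi(f_0)\cdot(f-f^*)+\tO(h^{p+1})$.

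For $x\in[\tau,1-\tau]$ let $\Sigma(x)=\sum_{j\in\mathbb Z}Cov(T_0,T_j)$, computed for an fBm of index $x$ with $\eta=x$.

\begin{theorem}\label{signthm}
Let $n_1\le n\le b$.
\begin{description}
\item[(a)] We have $\|u^{(n)}(\bar T)\|_2\le Cn^{-1/2}$ and
$$\widetilde H_n=u^{(n)}(H)+\frac{u^{(n)}(\bar T)}{\psi'(H_0)}+o_\PP(r_N).$$
\item[(b)] For fixed $(H,\theta)\in\mathcal F$ and $\eta=\widehat\eta$,
$$\sqrt n\,u^{(n)}(\bar T)\xrightarrow{dist}\mathcal N\Big(0,\Sigma(H(t_0))\int_{-1}^1\mathsf w^2\Big),\qquad0<\Sigma(H(t_0))<\infty.$$
\end{description}
\end{theorem}
\textbf{Proof.} The first bound follows from Proposition \ref{signs}. Write $u^{(n)}(T)=u^{(n)}(\bar T)+u^{(n)}(\psi\circ H)$, use (\ref{bias}) with $\Xi=\psi$, and expand $\psi^{-1}$ at $\psi(H_0)$. The remainder is $\tO(h^{[p]+1})+\cO_\PP(1/n)$, which is $o_\PP(r_N)$ because $[p]+1>p$. Part (b) is proved in the appendix. $\square$

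\subsection{Level crossings between distant blocks}

Consider a block of centre $j_0$ and radius $n\ge k^*$. Its \emph{anchor} is $j_0-2n$, and its \emph{shape} is the vector
$$S=(Z_j-Z_{j_0-2n})_{j_0-n\le j\le j_0+2n}.$$
The shape is \emph{regular} if (\ref{reg}) holds for all pairs taken from these indices and the anchor. For weights $u$ on the block put
$$L_u(\xi)=\sum_iu_ie^{\ii\xi S_i},\qquad A_u(\xi)=\sum_iu_i\sum_ka_kk^{-\eta}\int_{S_i\wedge S_{i+k}}^{S_i\vee S_{i+k}}e^{\ii\xi y}\dd y.$$
These are the Fourier transforms of the occupation measure and of the crossing count. They are related through the effective scale
\begin{equation}\label{vs}
\vs_x=\sqrt{2/\pi}\,s_xQ_\eta(2^{H_x-\eta}),\qquad\text{for which}\qquad\frac{\vs_0}{\vs_x}=\frac{\theta_0}{\theta_x}e^{\Lambda(H_x)-\Lambda(H_0)}.
\end{equation}
Note that $\vs_0\to\sqrt{2/\pi}$ and $\vs_x=\vs_0+\cO(\rho\log N)$. Let $\omega_n(\xi)=\min\{1,(1+|\xi|^{-1/H_0})/n\}$. Since $1/H_0\ge1+\tau$,
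\begin{equation}\label{omega}
\int_{-1}^1|\xi|^e\omega_n(\xi)\dd\xi\le Cn^{-H_0(1+e)},\qquad0\le e\le\tau/2.
\end{equation}

\begin{proposition}\label{spec}
If $u$ has order $n$, then for all real $\xi$
$$\E|L_u(\xi)|^2+\E|A_u(\xi)|^2\le C\omega_n(\xi),\qquad\E|A_u(\xi)-L_{\vs u}(\xi)|^2\le C/n.$$
If $|\xi|\ge1$, then also $\E|A_u(\xi)|^2\le C/(n\xi^2)$.
\end{proposition}

For several blocks of the same radius, the \emph{offset} of a block is the value of $Z$ at its anchor minus the value at the anchor of the first block listed.

\begin{lemma}\label{dec}
Take two or three blocks of radius $n$ whose centres are at least $R'n$ apart, with $R'\ge\varphi$. Let $O$ be the vector of the one or two offsets. Its density $\phi$ satisfies
$$\phi(o)\le\phi(0)\le C\prod_gg^{-H_0},\qquad\phi(0)-\phi(o)\le C\phi(0)|o|^2(R'n)^{-2H_0},$$
where $g$ runs over the gaps between consecutive centres. For $|o|\le(R'n)^{H_0}$, the law of the shapes given $O=o$ has a density $\varrho_o$ with respect to the product of their unconditional laws. Under this product law,
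$$\|\varrho_o-1\|_1\le C(R')^{-\tau},\qquad\|\varrho_o\|_r\le2\quad\text{for each fixed $r$ and large $N$}.$$
\end{lemma}
Both results are proved in the appendix. For two blocks as in Lemma \ref{dec}, let $\E^\otimes$ be expectation with independent shapes $S,S'$, and put
$$\|F\|_{*r}^r=n^{-H_0}\int_{\mathbb R}\E^\otimes|F(S,S',o)|^r\dd o.$$
If $F$ vanishes for $|o|>Cn^{H_0}\log N$, then the lemma and H\"older's inequality give
\begin{equation}\label{transfer}
\E|F(S,S',O)|^r\le C(n/g)^{H_0}(\log N)\|F\|_{*r'}^r,\qquad1\le r<r'.
\end{equation}

Let $u$ be supported on the first block and $v$ on the second. Then $\br uv$ and $\br vu$ are functions of $(S,S',O)$. For regular shapes they vanish when $|O|>Cn^{H_0}\log N$. Since $Z_j-Z_i=S'_j-S_i+O$, direct integration gives
\begin{equation}\label{FT}
\int\br uv\,e^{\ii\xi o}\dd o=A_u(\xi)\overline{L_v(\xi)},\qquad\int\br vu\,e^{\ii\xi o}\dd o=L_u(\xi)\overline{A_v(\xi)}.
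\end{equation}
Suppose that $v$ has order $n$ and $u$ has order $n'\le n$. On $|\xi|\le1$ write
$$A_{u/\vs}\overline{L_v}-L_u\overline{A_{v/\vs}}=(A_{u/\vs}-L_u)\overline{L_v}-L_u\overline{(A_{v/\vs}-L_v)},$$
and on $|\xi|>1$ bound the two products on the left separately. Plancherel's theorem, Proposition \ref{spec} and (\ref{omega}) give
\begin{equation}\label{noise}
\big\|n^{H_0}\big(\br{u/\vs}v-\br{v/\vs}u\big)\big\|_{*2}^2\le Cn^{H_0}\Big(\frac{n^{-H_0}}{n'}+\frac{(n')^{-H_0}}n+\frac1{nn'}\Big)\le\frac C{n'}.
\end{equation}
Thus the bracket is nearly symmetric once the crossings are divided by the scale. The equations of Step 3 rest on this fact.

\begin{lemma}\label{profile}
Let $q\ge p$ and $n_1\le n\le b$. The profile $P$ of a block of centre $j_0$ and radius $n$ is a function of the shape $S$ and is unchanged by $S\mapsto-S$. It is accepted with probability $1-o(1)$, uniformly in the block. Moreover,
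$$e:=\one_{\{\text{accepted}\}}\max_{|j-j_0|\le n}|P_j-\vs_{j_0}/\vs_j|\qquad\text{satisfies}\qquad\|e\|_{3/2}=\tO\big(n^{-1/2}+(n/N)^p\big).$$
\end{lemma}

The last lemma is a law of large numbers over those blocks of Step 4 that visit the level of $J_0$. Let $S^m$ be the shape of $J_m$ and $O_m$ its offset from $J_0$. Put $\chi_m=\one_{\{|O_m|\le b^{H_0}/2\}}$ and $\mathcal C=\sum\chi_m$, all sums being over $1\le|m|\le M$.

\begin{lemma}\label{lln}
Let the functions $F_m(S^0,S^m,o)$ vanish for $|o|>Cb^{H_0}\log N$, and suppose that $\max_m\|F_m\|_{*5/4}\le N^{o(1)}$. Put $\bar F_m=b^{-H_0}\int\E^\otimes(F_m\mid S^0)\dd o$. Then $\PP(\mathcal C>0)\to1$ and, for some $c>0$,
$$\frac1{\mathcal C}\sum_m\big(F_m(S^0,S^m,O_m)-\bar F_m\chi_m\big)=\cO_\PP(N^{-c}).$$
\end{lemma}
Lemmas \ref{profile} and \ref{lln} are also proved in the appendix.

\section{Identification of $H(t_0)$ from the ranks of $\{Y(i/N)\}_{i=0,\dots,N}$}

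\subsection{Recovering the scale}

The next theorem compares two averages of the scale with error $n_1^{-1/2}$. This is the order of the error in an average of $n_1$ absolute increments of a directly observed Brownian motion.

\begin{theorem}\label{scale}
If $q\ge p$, then $\widehat\Delta=u'(\vs_0/\vs)-u(\vs_0/\vs)+\cO_\PP(n_1^{-1/2})$.
\end{theorem}
\textbf{Proof.} Let $e_0$ and $e_m$ be the errors of $P^\circ$ and $P^m$ defined in Lemma \ref{profile}. Then
$$\|e_0\|_{3/2}=\tO(n_1^{-1/2}),\qquad\|e_m\|_{3/2}\le n_1^{-1/2}N^{o(1)}.$$
Let $\Omega_0$ be the event that $S^0$ is regular and $P^\circ$ is accepted. It depends only on $S^0$, and its probability tends to one. On $\Omega_0$ put
$$\delta_i=P_i^\circ\frac{\vs_i}{\vs_0}-1,\qquad1+\Delta=\frac{1+u(\delta)}{1+u'(\delta)}.$$
We have $\delta_i=P^\circ_i-\vs_0/\vs_i+\cO(e_0\rho\log N)$ and $u(P^\circ)=u'(P^\circ)=1$. Hence $|\Delta|\le Ce_0$ and
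\begin{equation}\label{Delta}
\Delta=u'(\vs_0/\vs)-u(\vs_0/\vs)+o_\PP(n_1^{-1/2}).
\end{equation}
It remains to compare $\widehat\Delta$ with $\Delta$.

\emph{Reduction to means.} Suppose that $S^0,S^m$ are regular. Then $G_{ij}$ and $G_{ji}$ vanish unless $|Z_i-Z_j|\le k^*\log N$. For every offset it follows that
$$\sum_{i,j}(|u_i|+|u_i'|)v_j^m(|G_{ij}|+|G_{ji}|)\le C\Gamma_m,\qquad\Gamma_m=\frac1b\max_{j'\in J_m}\#\{j\in J_m:|Z_j-Z_{j'}|\le2k^*\log N\}.$$
Lemma \ref{lnd}(c), used with arbitrarily high moments, gives $\|b^{H_0}\Gamma_m\|_r\le N^{o(1)}$ for each $r$. Put
$$\alpha=\br{u/\vs}{v^m},\qquad\gamma=\br{v^m/\vs}u,$$
and define $\alpha',\gamma'$ in the same way with $u'$. If either profile is rejected, then $W_m=D_m=0$. Otherwise $|D_m|\le C\Gamma_m^2$ and
$$W_m=\vs_0\vs_{mRb}\big((\alpha-\gamma)\gamma'-(\alpha'-\gamma')\gamma\big)+\cO\big((e_0+e_m)\Gamma_m^2\big).$$
By (\ref{noise}) and H\"older's inequality, Lemma \ref{lln} applies to $\sqrt{n_1}\,b^{2H_0}W_m$ and to $b^{2H_0}D_m$, each multiplied by the indicator that both shapes are regular. Define, without this indicator,
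$$\bar W_m=b^{H_0}\int\E^\otimes(W_m\mid S^0)\dd o,\qquad\bar D_m=b^{H_0}\int\E^\otimes(D_m\mid S^0)\dd o.$$
The functions $W_m,D_m$ are bounded and vanish for $|o|>\max|S^0|+\max|S^m|$. So on $\Omega_0$ the indicator changes these means by $\cO(N^{-2})$. With probability tending to one all the shapes are regular, and therefore
\begin{equation}\label{means}
\begin{split}
\frac{b^{2H_0}}{\mathcal C}\sum_m(W_m-\Delta D_m)&=\frac1{\mathcal C}\sum_m(\bar W_m-\Delta\bar D_m)\chi_m+o_\PP(n_1^{-1/2}),\\
\frac{b^{2H_0}}{\mathcal C}\sum_mD_m&=\frac1{\mathcal C}\sum_m\bar D_m\chi_m+o_\PP(1).
\end{split}
\end{equation}

\emph{Cancellation by reflection.} Let $\Theta_m(\xi)=\E\big(\overline{L_{v^m}(\xi)}A_{P^mv^m}(\xi)\big)$. The map $S^m\mapsto-S^m$ preserves the law of $S^m$ and the profile $P^m$, and it conjugates $L$ and $A$. Hence $\Theta_m$ is real. This is what removes the error of $P^m$, which may be much larger than $n_1^{-1/2}$. By (\ref{FT}) and Plancherel's theorem,
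\begin{align*}
\bar D_m&=\frac{b^{H_0}}{2\pi}\int\mathrm{Re}\big(A_{P^\circ u'}\overline{L_u}\big)\Theta_m\dd\xi,\\
\bar W_m-\Delta\bar D_m&=\frac{b^{H_0}}{2\pi}\int\mathrm{Re}\big(A_{P^\circ u}\overline{L_{u'}}-(1+\Delta)A_{P^\circ u'}\overline{L_u}\big)\Theta_m\dd\xi.
\end{align*}
Profiles are polynomials with bounded coefficients, so Proposition \ref{spec} can be applied monomial by monomial. It gives $|\Theta_m|\le C\omega_b$, and $|\Theta_m(\xi)|\le C/(b|\xi|)$ for $|\xi|\ge1$. Thus the contribution of $|\xi|\ge1$ to either expression is bounded, for all $m$, by a single random variable of mean $\cO(b^{H_0-1}/n_1)$.

On $|\xi|\le1$ we replace $A_{P^\circ u}$ by $L_{\vs P^\circ u}=\vs_0L_{(1+\delta)u}$, and likewise for $u'$. By Proposition \ref{spec} and (\ref{omega}), the resulting errors are bounded for all $m$ by a single random variable of mean $\cO(n_1^{-1/2})$. The real part in the second integral becomes
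$$\vs_0\sum_{i,j}u_iu'_j\big[1+\delta_i-(1+\Delta)(1+\delta_j)\big]\cos(\xi(Z_i-Z_j)).$$
By the definition of $\Delta$ this vanishes at $\xi=0$, and the square bracket is $\cO(e_0)$. On $\Omega_0$ the sum is therefore at most $Ce_0(|\xi|n_2^{H_0}\log N)^{\tau/2}$ in absolute value. By (\ref{omega}) its contribution is at most $Ce_0\epsilon_N$, where
$$\epsilon_N=\big((n_2/b)^{H_0}\log N\big)^{\tau/2}$$
tends to zero faster than any power of $1/\log N$. In the first integral the real part becomes $\vs_0+\cO\big(e_0+(|\xi|n_2^{H_0}\log N)^{\tau/2}\big)$. Consequently
\begin{equation}\label{means2}
\max_m|\bar W_m-\Delta\bar D_m|=\cO_\PP(n_1^{-1/2}),\qquad\max_m\Big|\bar D_m-\frac{\vs_0b^{H_0}}{2\pi}\int_{-1}^1\Theta_m\Big|=o_\PP(1).
\end{equation}

\emph{The denominator.} An accepted profile has $|\pi|\le1/\log N$. So Proposition \ref{spec} gives
$$\Theta_m=\vs_0\E\big(\one_{\{P^m\text{ accepted}\}}|L_{v^m}|^2\big)+\cO\big(\omega_b/\log N+(\omega_b/b)^{1/2}\big).$$
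The error has integral $o(b^{-H_0})$ over $[-1,1]$, by (\ref{omega}) and the Cauchy--Schwarz inequality. The main term is nonnegative. It is at least $c>0$ for $|\xi|\le b^{-H_0}$, because $|L_{v^m}|\le1$, rejection has probability $o(1)$, and $\E|L_{v^m}|^2=\sum v^m_iv^m_je^{-\xi^2V(i,j)/2}$. Thus $b^{H_0}\int_{-1}^1\Theta_m\ge c$ for all $m$. Now (\ref{means}) and (\ref{means2}) give $\widehat\Delta-\Delta=\cO_\PP(n_1^{-1/2})$, and (\ref{Delta}) completes the proof. $\square$

\subsection{Rate of convergence and asymptotic normality}

\begin{theorem}\label{main}
Let $\widehat H_N$ be the estimator of Section \ref{method}, with $\eta=\widehat\eta$, and let $r_N$ be given by (\ref{rate}).
\begin{description}
\item[(a)] With the supremum taken over all $(H,\theta)\in\mathcal F$ and all strictly monotone $\Phi$,
$$\lim_{y\to\infty}\limsup_{N\to\infty}\ \sup\ \PP\big(|\widehat H_N-H(t_0)|>y\,r_N\big)=0.$$
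\item[(b)] If $p$ is an integer and $q\le p$, then for each such $(H,\theta,\Phi)$,
$$r_N^{-1}\big(\widehat H_N-H(t_0)\big)\xrightarrow{dist}\mathcal N\Big(0,\frac{\Sigma(H(t_0))}{\psi'(H(t_0))^2}\int_{-1}^1\mathsf w^2\Big).$$
\item[(c)] For each such $(H,\theta,\Phi)$, along $N=2^j$ and with $n=[N^{2p/(2p+1)}]$, we have almost surely $\widetilde H_n-H(t_0)=\cO(N^{-p/(2p+1)}\log N)$.
\end{description}
\end{theorem}
\textbf{Proof.} By (\ref{pilot}) it suffices to prove (a) for admissible $\eta$. Put $h_k=n_k/N$, and note that $n_2^{-1/2}/r_N\to1$. If $q<p$, then $h_2^p=\cO(r_N)$, and (a) follows from Theorem \ref{signthm}(a) and (\ref{bias}).

Let $q\ge p$. Apply (\ref{bias}) to the expression for $\vs_0/\vs$ in (\ref{vs}), with $f=(\theta,H)$. Theorem \ref{scale} becomes
$$\widehat\Delta=\Lambda'(H_0)\big(u'(H)-u(H)\big)-\frac{u'(\theta)-u(\theta)}{\theta_0}+\cO_\PP(n_1^{-1/2}).$$
Also $\Lambda'(\eta)=\Lambda'(H_0)+\cO(\zeta)=\log N+\cO(1)$. When we insert this and Theorem \ref{signthm}(a) into (\ref{est}), the term $u'(H)$ cancels:
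\begin{equation}\label{final}
\widehat H_N-H_0=\frac{u'(\bar T)}{\psi'(H_0)}+\big(u(H)-H_0\big)+\frac{u'(\theta)-u(\theta)}{\theta_0\Lambda'(\eta)}+\cO_\PP\Big(\frac{n_1^{-1/2}}{\log N}\Big)+o_\PP(r_N).
\end{equation}
The first term is $\cO_\PP(r_N)$. The second and fourth are $\cO_\PP((N\log^2N)^{-p/(2p+1)})$. The third is $\cO(h_2^{\min\{q,[p]+1\}}/\log N)$, which is $\cO(r_N)$ if $q=p$ and $o(r_N)$ if $q>p$. This proves (a).

If $p$ is an integer and $f\in C^p$ is fixed, uniform continuity of $f^{(p)}$ improves the first bound in (\ref{bias}) to $o(h^p)$. For $q=p$, every term of (\ref{final}) but the first is then $o_\PP(r_N)$. For $q<p$, the bias in Theorem \ref{signthm}(a) is $o(r_N)$. Hence (b) follows from Theorem \ref{signthm}(b).

For (c), the Lipschitz property of $\psi^{-1}$ gives $|\widetilde H_n-H_0|\le C|u^{(n)}(\bar T)|+C(n/N)^p$. By Chebyshev's inequality and (\ref{pilot}), we have $|u^{(n)}(\bar T)|>n^{-1/2}\log N$ with probability $\cO(\log^{-2}N)$. This is summable along $N=2^j$, so the Borel--Cantelli lemma applies. $\square$

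\subsection{Optimality of the rate}

\begin{theorem}\label{lower}
Let $\Phi$ be the identity. There is $c>0$ such that
$$\liminf_{N\to\infty}\ \inf_{\check H}\ \sup_{(H,\theta)\in\mathcal F}\PP\big(|\check H-H(t_0)|\ge c\,r_N\big)\ge\frac14,$$
where the infimum is over all functions of the observations. The same holds if $H$ is restricted to any uniform neighbourhood of a constant $H_*\in(\tau,1-\tau)$.
\end{theorem}
For $q>p$ this is the rate in the lower bound of Shen and Hsing (2020). One two-point argument covers all three cases.

\medskip\noindent\textbf{Proof.} Take $(n,\mathsf a)=(n_2,N)$ if $q\le p$, and $(n,\mathsf a)=(n_1,1)$ if $q>p$. Put $h=n/N$. Let $f$ be smooth and supported in $[-1,1]$, with $f(0)=1$, and let $\delta(t)=rf((t-t_0)/h)$, where $r=\epsilon r_N$ and $\epsilon$ is small. Compare
$$(H,\theta)=(H_*,1)\qquad\text{and}\qquad(H,\theta)=(H_*+\delta,\mathsf a^{\delta}).$$
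Both pairs lie in $\mathcal F$, because $\|\delta\|_{C^p}+\|\delta\log\mathsf a\|_{C^q}\le C\epsilon$. Construct the two processes from the same noise. Their difference at time $t_i=i/N$, multiplied by $N^{H_*}$, is $E_i=E(t_i,\delta(t_i))$, where
$$E(t,z)=N^{H_*}\int\frac{e^{\ii t\xi}-1}{|\xi|^{H_*+1/2}}\big((\mathsf a/|\xi|)^z-1\big)\dd\widetilde W(\xi).$$
Extend $E_i$ by zero to $i\in\mathbb Z$. Let $\Sigma_0,\Sigma_1$ be the covariance matrices of $(N^{H_*}X(t_i))_{1\le i\le N}$ under the two hypotheses, and put $\mathcal I=\E\,|\Sigma_0^{-1/2}(E_i)_{1\le i\le N}|^2$.

Complete $\lambda\in\mathbb R^N$ by a coordinate $\lambda_0$ so that it has zero sum. Then $\lambda^T\Sigma_0\lambda\ge\int_{-\pi}^\pi|\widehat\lambda|^2|\xi|^{-2H_*-1}\dd\xi$. By duality, $\mathcal I\le C\,\E\int_{-\pi}^\pi|\sum_iE_ie^{\ii i\xi}|^2|\xi|^{2H_*+1}\dd\xi$. For $|\xi|\le\pi$ we have
$$|\xi|^{2H_*+1}\le C\sum_{k\ge1}k^{-2H_*-2}|1-e^{\ii k\xi}|^4,$$
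as is seen by keeping the terms with $\pi/2\le k|\xi|\le3\pi/2$. Therefore
\begin{equation}\label{Isum}
\mathcal I\le C\sum_{k\ge1}k^{-2H_*-2}\sum_i\E(E_{i+k}-2E_i+E_{i-k})^2.
\end{equation}

Let $|z|\le Cr$ and $k\le n$. The change of variable $\xi\mapsto N\xi/k$, together with $r\log N\to0$, gives
$$\|E(t_{i\pm k},z)-E(t_i,z)\|_2\le Crk^{H_*}\big(1+\log k+\log(N/\mathsf a)\big).$$
Also $\|\partial_z^mE(t,z)\|_2\le CN^{H_*}\log^mN$ for $m=1,2$. Freezing the first argument of $E$ at $t_i$, we obtain
$$\|E_{i+k}-2E_i+E_{i-k}\|_2\le Crk^{H_*}\big(1+\log k+\log(N/\mathsf a)\big)+CN^{H_*}r(\log N)(k/n)^2.$$
Only $\cO(n)$ indices $i$ contribute. For $k>n$, the inner sum in (\ref{Isum}) is at most $16\sum_i\E E_i^2\le CnN^{2H_*}r^2\log^2N$. Summing over $k$ gives
$$\mathcal I\le Cnr^2\big(1+\log(N/\mathsf a)\big)^2+Ch^{-2H_*}r^2\log^2N\le C\epsilon^2+o(1).$$

Now $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ is the sum of three matrices. One is the covariance of $\Sigma_0^{-1/2}(E_i)$, whose trace is $\mathcal I$. The other two are cross-covariances of that vector with a standard Gaussian vector, and by Bessel's inequality each has Hilbert--Schmidt norm at most $\sqrt{\mathcal I}$. The sum has Hilbert--Schmidt norm at most $2\sqrt{\mathcal I}+\mathcal I$. By (\ref{gauss}) below, the total variation distance between the two laws is at most $1/2$ for small $\epsilon$. The two values of $H(t_0)$ differ by $\epsilon r_N$, so under one of the laws any estimator errs by at least $\epsilon r_N/2$ with probability at least $1/4$. $\square$

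\section{Comparison to earlier results}

\begin{enumerate}
\item The model of Jin et al. (2015), at a point where $\theta(t_0)\ne0$, is contained in the case $p=q=2$. Their Theorem 3.2 gives a rate in probability, an almost sure rate and a central limit theorem, all with exponents below $1/6$. Theorem \ref{main} raises each exponent to $2/5$ and needs no smoothness of $\Phi$. The central limit theorem holds at the exact minimax rate $N^{-2/5}(\log N)^{-1/5}$.

\item This rate is faster than the rates of Bardet and Surgailis (2013) and Mies and Wilkens (2025) for $C^2$ parameters, although they observe a Gaussian process directly. For $q>p$ we reach the rate of Shen and Hsing (2020), with a nonconstant unknown scale and an unknown link.

\item The links $\Phi(t,x)$ of Peng and Zhao (2018) are not covered here. For a window of length $v$, the bound in their Theorem 4.2 contains $v^{H(t_0)}+(Nv)^{-1}$, so its exponent is at most $H(t_0)/(1+H(t_0))$. As printed in the arXiv version, that bound is faster than $N^{-2/5}$ for some values of $H(t_0)$. By Theorem \ref{lower} it cannot then hold uniformly over $\mathcal F$ with $p=q=2$.

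\item Our result is asymptotic. The filter (\ref{Q}) is very long and the auxiliary sequences grow slowly, so we make no claim about moderate sample sizes. The estimator uses $p$, $q$ and $\tau$. We do not treat the other observation scheme of Jin et al. (2015), in which only wavelet coefficients are available.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Proposition \ref{cov}}

Put $\alpha=H(s)+H(t)$ and $r(s,t)=\frac12\theta(s)\theta(t)C_0(\alpha)(s^\alpha+t^\alpha)$. From (\ref{mBm}),
$$\E(X(s)-X(t))^2=\theta(s)\theta(t)C_0(\alpha)|s-t|^\alpha+U(s,t),\qquad U(s,t)=\int_s^t\!\!\int_s^t\partial_1\partial_2r.$$
The derivatives $\partial_1^m\partial_2^{m'}r$ with $m,m'\le2$ are bounded near $(t_0,t_0)$. Let $s=t_0+x/N$, $t=t_0+y/N$ and $d=|x-y|\ge1$, and divide by $\sigma_0^2$.

The first term is $\cO(d^{2H_0})$, since $|\alpha-2H_0|\log N\to0$. Each differentiation in $x$ or $y$ multiplies this bound by at most $C/d+CN^{-1}\log(N/d)\le C/d$. A derivative of the second term of total order $k$ is $\cO(N^{2H_0-2}d^{2-k})$ for $k\le1$ and $\cO(N^{2H_0-k})$ for $k\ge2$. This proves (a).

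In (b), the first term is $s_i^2d^{2H_i}+\cO(N^{-1}\log N)$. The second is $(N\sigma_0)^{-2}d^2$ times the value of $\partial_1\partial_2r$ at $(t_0+i/N,t_0+i/N)$, up to an error $\cO(N^{2H_0-3})$. This proves (b).

For (c), let $B_z(t)$ denote the integral (\ref{mBm}) with a complex exponent $z$. It is a holomorphic $L^2$-valued function on $0<\mathrm{Re}\,z<1$. Put $t(y)=t_0+\rho y$ and $\widetilde B_z(y)=\rho^{-z}(B_z(t(y))-B_z(t_0))$. For a complex measure $\mu$ on $(N\rho)^{-1}\mathbb Z\cap[-1,1]$ put
$$\widehat\mu(\xi)=\int e^{\ii\xi y}\dd\mu(y),\qquad\|\mu\|^2=\int|\widehat\mu(\xi)|^2(1+\xi^2)^{-H_0-1/2}\dd\xi.$$
This norm is dual to a Sobolev norm of order less than $2$. So for $f\in C^2([-1,1])$,
\begin{equation}\label{mult}
\Big|\int f\dd\mu\Big|+\|f\mu\|\le C\|f\|_{C^2}\|\mu\|.
\end{equation}
On the circle $|z-H_0|=1/\log N$ we claim that
\begin{equation}\label{Bz}
\E\Big|\int\widetilde B_z\dd\mu\Big|^2=\int|\widehat\mu(\xi)-\widehat\mu(0)|^2|\xi|^{-2\mathrm{Re}\,z-1}\dd\xi\le C\|\mu\|^2.
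\end{equation}
Indeed, (\ref{mult}) gives $|\widehat\mu(0)|\le C\|\mu\|$, and $|\widehat\mu(\xi)-\widehat\mu(0)|\le C|\xi|\|\mu\|$ for $|\xi|\le1$. For $1\le|\xi|\le\pi N\rho$ the weight is comparable to $|\xi|^{-2H_0-1}$. Since $\widehat\mu$ has period $2\pi N\rho$, the weighted integral of $|\widehat\mu|^2$ over $|\xi|>\pi N\rho$ is at most $C(N\rho)^{-2H_0-1}\int_{|\xi|\le\pi N\rho}|\widehat\mu|^2\le C\|\mu\|^2$. This proves (\ref{Bz}).

Write $t=t(y)$. Cauchy's formula on the same circle gives
$$X(t)-X(t_0)-\theta_0\rho^{H_0}\widetilde B_{H_0}(y)=\frac{\theta_0\rho^{H_0}}{2\pi\ii}\oint f_z(y)\widetilde B_z(y)\frac{\dd z}{z-H_0}+\big[\theta(t)B_{H(t)}(t_0)-X(t_0)\big],$$
where
$$f_z(y)=\frac{\theta(t)\rho^{H(t)}}{\theta_0\rho^{H_0}}\,\frac{z-H_0}{z-H(t)}-1,\qquad\|f_z\|_{C^2}\le C\rho\log N.$$
The square bracket is an $L^2$-valued function of $y$ with $C^2$ norm $\cO(\rho)$. Integrate against a real $\mu$ of total mass zero. By (\ref{mult}) and (\ref{Bz}), the right side has $L^2$ norm at most $C(\rho^{1+H_0}\log N+\rho)\|\mu\|\le C\rho^{H_0+\tau}\|\mu\|$. On the other hand, $\|\int\widetilde B_{H_0}\dd\mu\|_2\ge\|\mu\|$. This proves (c) with $\mathsf B_x=\theta_0(B_{H_0}(t_0+x/N)-B_{H_0}(t_0))/\sigma_0$. $\square$

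\subsection{Proofs of Propositions \ref{signs} and \ref{spec}}

We estimate moments involving two indices $i,j$. They are bounded when $d=|i-j|$ is bounded, so let $d$ be large. Since $d\le N\rho$, we have $N^{-1}\log N\le Cd^{-1-\kappa}$.

Call a function $z$ of two lags $k,l$ \emph{small} if
$$z(k,l)=\Pi\big(k^{H_i},k^{1-H_i},l^{H_j},l^{1-H_j}\big)+\cO(d^{-1-\kappa}),$$
where $\Pi$ is a polynomial of degree at most $3$, without constant term, whose coefficients are $\cO(d^{-\tau/2})$. Let $\mathbf z$ be a vector of small functions. Let $\Psi$ be smooth near $0$, with uniformly bounded derivatives of each order and $\Psi(0)=0$. We claim that
\begin{equation}\label{rich}
\sum_{k,l}a_ka_l\Psi(\mathbf z(k,l))=\cO(d^{-1-\kappa}),
\end{equation}
and that the same holds with the weights $a_kk^{H_i-\eta}a_ll^{H_j-\eta}$.

To prove this, expand $\Psi$ to order $D/3$. The remainder is $\cO(d^{-2})$. Up to $\cO(d^{-1-\kappa})$, we are left with nonconstant monomials of degree at most $D$ with bounded coefficients. For each monomial the double sum factors into two values of $Q_\eta$. At least one of them is taken within $\cO(\zeta)$ of a root of multiplicity at least $\nu$, so it is $\cO(\zeta^\nu)=\cO(1/N)$. This proves the claim, also when the two filters use different admissible values of $\eta$.

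Normalize the increments of lag $k$ on either side of $i$ by $s_ik^{H_i}$, and those of lag $l$ at $j$ by $s_jl^{H_j}$. By Proposition \ref{cov}(b), their variances and covariance at $i$ are those of an fBm of index $H_i$, plus $\beta_ik^{2-2H_i}+\cO(N^{-1}\log N)$. By Proposition \ref{cov}(a), the covariance between an increment at $i$ and one at $j$ is
$$-\frac{\partial_1\partial_2V(i,j)}{2s_is_j}k^{1-H_i}l^{1-H_j}+\cO(d^{2H_0-3}).$$
All these perturbations are small functions, and they are $\cO(d^{-2\tau})$.

\emph{Signs.} The moment $\E(T_{i,k}-\psi(H_i))(T_{j,l}-\psi(H_j))$ is a function $\Psi$ of these perturbations. It vanishes at zero. It is smooth, by differentiation of a nondegenerate four-dimensional Gaussian density. The Lipschitz bound for $\Psi$ and (\ref{rich}) prove Proposition \ref{signs}.

\emph{Crossings.} First, $\E|L_u|^2=\sum u_iu_je^{-\xi^2V(i,j)/2}\le C\omega_n(\xi)$. Next put
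$$g=\frac{Z_{i+k}-Z_i}{s_ik^{H_i}},\qquad x=\xi s_ik^{H_i},\qquad f(g,x)=|g|\int_0^1e^{\ii xgt}\dd t-\sqrt{2/\pi},$$
and define $g',x'$ in the same way at $(j,l)$. The definition of $\vs$ gives
$$A_u-L_{\vs u}=\sum_iu_is_ie^{\ii\xi S_i}\sum_ka_kk^{H_i-\eta}f(g,x).$$
So we have to study $\mathcal M_{kl}=\E\big(e^{\ii\xi(Z_i-Z_j)}f(g,x)\overline{f(g',x')}\big)$. Let $\mathsf G$ be the covariance matrix of $\mathbf g=(g,g')$, and let $\mathbf c=Cov(\mathbf g,Z_i-Z_j)$. Then
\begin{equation}\label{cond}
\E\big(e^{\ii\xi(Z_i-Z_j)}\mid\mathbf g\big)=\exp\Big(\ii\xi\mathbf c^T\mathsf G^{-1}\mathbf g-\frac{\xi^2}2\big(V(i,j)-\mathbf c^T\mathsf G^{-1}\mathbf c\big)\Big).
\end{equation}
The first coordinate of $\mathbf c$ is
\begin{align*}
&\frac{V(i+k,j)-V(i,j)-V(i,i+k)}{2s_ik^{H_i}}\\
&\qquad=\frac{\partial_1V(i,j)}{2s_i}k^{1-H_i}-\frac{s_i}2k^{H_i}\big(1+\beta_ik^{2-2H_i}\big)+\cO(d^{2H_0-2}+N^{-1}\log N).
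\end{align*}
The second has the same form with the indices exchanged and the opposite sign. Thus $|\mathbf c|\le C(1+d^{2H_0-1})$, and (\ref{cond}) has modulus at most $\exp(-c\xi^2d^{2H_0})$.

If $|\xi|\ge d^{-H_0}\log d$, it follows that $|\mathcal M_{kl}|\le Ce^{-c\log^2d}$. Otherwise $x$, $x'$, and the entries of $\mathsf G-I$ and of $\xi\mathbf c$ are small functions. By (\ref{cond}),
$$\mathcal M_{kl}=e^{-\xi^2V(i,j)/2}\,\Psi(x,x',\mathsf G-I,\xi\mathbf c)$$
for a fixed function $\Psi$ that is smooth near zero. We have $\Psi(0)=0$, because a standard normal variable has mean absolute value $\sqrt{2/\pi}$. So (\ref{rich}) applies. In both cases the weighted sum of the $\mathcal M_{kl}$ is $\cO(d^{-1-\kappa})$. Summing over $i,j$ gives $\E|A_u-L_{\vs u}|^2\le C/n$, and hence $\E|A_u|^2\le C\omega_n$.

Finally, each integral in $A_u$ equals $e^{\ii\xi S_i}$ times a function of $g$ bounded by $2/|\xi|$. For $|\xi|\ge1$, (\ref{cond}) bounds the corresponding mixed moments by $C\xi^{-2}\exp(-cd^{2H_0})$. This gives the last assertion of Proposition \ref{spec}. $\square$

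\subsection{Proof of Lemma \ref{dec}}

Let $\lambda$ be a contrast supported in $I=[x_0,x_0+4n]$, where $x_0$ is the anchor of one of the blocks. For $f\in C^2(I)$, Taylor's formula reads
\begin{equation}\label{ramp}
\lambda(f)=f'(x_0)\ell_{x_0}(\lambda)+\int_If''(x)\ell_x(\lambda)\dd x,\qquad\ell_x(\lambda)=\sum_i\lambda_i(i-x)_+.
\end{equation}
On $I$, the function $(\cdot-x)_+$ is $4n$ times a tent function of radius $4n$. Lemma \ref{lnd}(a) therefore gives
\begin{equation}\label{ramp2}
|\ell_x(\lambda)|\le Cn^{1-H_0}\|Z(\lambda)\|_2,\qquad|\lambda(f)|\le Cn^{1-H_0}\big(\|f'\|_\infty+n\|f''\|_\infty\big)\|Z(\lambda)\|_2.
\end{equation}
By Lemma \ref{lnd}(b) each shape is nondegenerate. Transform it linearly into a standard Gaussian vector.

\emph{Two shapes.} We have $Cov(Z(\lambda),Z(\lambda'))=-\frac12\sum\lambda_i\lambda'_jV(i,j)$. Apply (\ref{ramp}) in each variable. By Proposition \ref{cov}(a), this bilinear form is a mixture of the rank-one forms $\ell_x\otimes\ell_y$ with total mass $\cO((R'n)^{2H_0-2})$. By (\ref{ramp2}), the cross-covariance of the two standardized shapes has Hilbert--Schmidt norm $\cO((R')^{2H_0-2})$.

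\emph{A shape and an offset.} For consecutive anchors $y<y'$ with gap $g$ put $\widetilde O=(Z_{y'}-Z_y)/g^{H_0}$. By Lemma \ref{lnd}(b), the covariance matrix of these one or two variables has eigenvalues bounded above and away from zero. This gives the assertions on $\phi$. Let $Z(\lambda)$ be a linear form in one shape, with variance one. Then
$$Cov(Z(\lambda),\widetilde O)=\tfrac12g^{-H_0}\lambda\big(V(\cdot,y)-V(\cdot,y')\big).$$

Suppose first that the anchor $x_0$ is $y$ or $y'$. Multiply $V(\cdot,x_0)$ by a smooth cutoff at scale $n$, equal to $0$ on $[x_0,x_0+n/2]$ and to $1$ beyond $x_0+n$. This does not change its values on the support of $\lambda$, so (\ref{ramp2}) bounds its contribution by $C(n/g)^{H_0}$. The other term contributes at most $C(n/g)^{1-H_0}$.

Otherwise $[y,y']$ is at distance at least $R'n/2$ from $I$. Writing $f=V(\cdot,y)-V(\cdot,y')$ as an integral of $\partial_2V$, we get
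$$\|f'\|_\infty+n\|f''\|_\infty\le C\int_0^g(R'n+x)^{2H_0-2}\dd x\le C(R'n)^{H_0-1}g^{H_0}.$$
In all cases the covariance is $\cO((R')^{-\tau})$.

\emph{Conclusion.} Given $O=o$ with $|o|\le(R'n)^{H_0}$, the standardized shapes have a law $\mathcal N(\mathbf m,I+\mathsf E)$ with $|\mathbf m|+\|\mathsf E\|_{HS}=\cO((R')^{-\tau})$. In a basis diagonalizing $\mathsf E$, with eigenvalues $e_k$, the density $\varrho$ of such a law with respect to $\mathcal N(0,I)$ satisfies
\begin{equation}\label{gauss}
\E\varrho^r=\prod_k\frac{(1+e_k)^{(1-r)/2}}{(1-(r-1)e_k)^{1/2}}\exp\Big(\frac{r(r-1)m_k^2}{2(1-(r-1)e_k)}\Big)\le\exp\big(C_r(\|\mathsf E\|_{HS}^2+|\mathbf m|^2)\big),
\end{equation}
provided $\|\mathsf E\|_{HS}$ is small in terms of $r$. Together with $\|\varrho-1\|_1^2\le\E\varrho^2-1$, this proves the lemma. $\square$

\subsection{Proof of Lemma \ref{profile}}

The invariance is clear from the definition of $G_{ij}$. The error $e$ is bounded, so we may work on the event (\ref{reg}). Let $n'=[n/\varphi^2]$. Each $\mathcal E_r(f)$ is a sum of $\cO(\varphi^4)$ terms $(n')^2(\br{fv}u-\br{fu}v)$. Here $u,v$ have order $n'$ and are supported on blocks of radius $n'$ whose centres are at least $\varphi n'$ apart. By (\ref{noise}) and (\ref{transfer}),
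\begin{equation}\label{Enoise}
\|\mathcal E_r(1/\vs)\|_{3/2}=\tO(n^{3/2-H_0}).
\end{equation}

\emph{The matrix.} Let $\mathsf M'$ be defined like $\mathsf M$, with $G_{ij}$ replaced by $\frac{\vs_0}2\one_{\{|Z_i-Z_j|\le1\}}$. In (\ref{FT}) this replaces $A_u$ by $\vs_0L_u\sin(\xi)/\xi$. By Proposition \ref{spec}, the difference of the two has second moment at most
$$C\big(1/n'+(\rho^2\log^2N+\xi^2)\omega_{n'}(\xi)\big)\le CN^{-c}\qquad\text{for }|\xi|\le1,$$
and at most $C/(n'\xi^2)$ for $|\xi|\ge1$. Plancherel's theorem and (\ref{transfer}) now give $\mathsf M-\mathsf M'=\cO_\PP(N^{-c}n^{2-H_0})$, with a smaller $c>0$.

The range of $Z$ on the block has length at most $Cn^{H_0}\log N$. Cover it by unit intervals. By the Cauchy--Schwarz inequality, at least $cn^{2-H_0}/\log N$ pairs $i\le j$ with $x_i,x_j\in I_r$ satisfy $|Z_i-Z_j|\le1$. Those outside $\mathcal P_r$ have $j-i\le2n/\varphi$, so their expected number is at most $Cn(n/\varphi)^{1-H_0}\le Cn^{2-H_0}/\log^2N$. On $\mathcal P_r$ we have $x_j-x_i\ge1/(2\varphi)$. Hence, with probability $1-o(1)$, for every $r$,
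$$m_r:=\frac{\vs_0}2\sum_{\mathcal P_r}\one_{\{|Z_i-Z_j|\le1\}}(x_j-x_i)\ge\frac{cn^{2-H_0}}{\varphi\log N}.$$

For any vector $\pi$ let $f(x)=\sum\pi_kx^k$. By the mean value theorem, $(\mathsf M'\pi)_r=m_rf'(y_r)$ for some $y_r\in I_r$. The $[p]$ points $y_r$ are uniformly separated and $f'$ has degree at most $[p]-1$. So $|\mathsf M'\pi|\ge c|\pi|\min_rm_r$. Since $n^{\eta-H_0}\to1$ and $\varphi/\log N\to\infty$, the condition on the singular value holds with probability $1-o(1)$.

\emph{The error.} Let $P^*=1+\sum\pi_k^*x^k$ be the Taylor polynomial of $\vs_{j_0}/\vs$ at $j_0$. By (\ref{vs}) and $q\ge p$, its error on the block is $\tO((n/N)^p)$, and $|\pi^*|=\tO(n/N)$. Lemma \ref{lnd}(c) shows that $\sum_{\mathcal P_r}(|G_{ij}|+|G_{ji}|)$ has $L^{3/2}$ norm $\tO(n^{2-H_0})$. With (\ref{Enoise}) this gives
$$\|\mathcal E_r(P^*)\|_{3/2}=n^{2-H_0}\,\tO\big(n^{-1/2}+(n/N)^p\big).$$
The solution in Step 3 satisfies $\mathsf M(\pi^*-\pi)=(\mathcal E_r(P^*))_r$. On the event that the singular value condition holds, $|\pi-\pi^*|$ therefore has $L^{3/2}$ norm $\tO(n^{-1/2}+(n/N)^p)$. This proves the bound on $e$, and shows that $|\pi|\le1/\log N$ with probability $1-o(1)$. $\square$

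\subsection{Proof of Lemma \ref{lln}}

Put $\mathcal V=M^{1-H_0}R^{-H_0}$, so that $\mathcal V\ge R$ and $\sum_m(|m|R)^{-H_0}\le C\mathcal V$.

\emph{The number of visits.} We show that
\begin{equation}\label{visits}
\PP(\mathcal C\ge\mathcal V/\log N)\to1.
\end{equation}
For $m\in\mathbb Z$ let $y_m=\mathsf B_{mRb-2b}$. By Proposition \ref{cov}(c), for $|m|\le M$ the Gaussian variable $O_m-(y_m-y_0)$ has standard deviation at most $C\rho^\tau(MRb)^{H_0}\le C\rho^{\tau/2}b^{H_0}$. With probability tending to one, all these variables are at most $b^{H_0}/4$ in absolute value. In that case $\mathcal C\ge\mathcal C_0-1$, where
$$\mathcal C_l=\#\{m:|m-l|\le M,\ |y_m-y_l|\le b^{H_0}/4\}.$$
The $\mathcal C_l$ are identically distributed, because $\mathsf B$ has stationary increments. Partition $\mathbb R$ into intervals of length $b^{H_0}/4$. By self-similarity, the expected number of intervals met by $y_1,\dots,y_M$ is at most $C(MR)^{H_0}$. Each interval contains at most $z$ of these points $y_l$ with $\mathcal C_l\le z$. Hence $M\,\PP(\mathcal C_0\le z)\le Cz(MR)^{H_0}$, that is, $\PP(\mathcal C_0\le z)\le Cz/\mathcal V$. This proves (\ref{visits}).

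\emph{The sum.} Define $\mathcal TF=F-\bar F\one_{\{|o|\le b^{H_0}/2\}}$. Then $\int\E^\otimes(\mathcal TF\mid S^0)\dd o=0$. On functions with the given support, $\mathcal T$ multiplies each norm $\|\cdot\|_{*r}$, and the supremum norm, by at most $C\log N$. We have to bound $\sum_m\mathcal TF_m(S^0,S^m,O_m)$.

Let $y=R^{\tau/4}$ and write $F_m=F_m'+F_m''$ with $F_m'=F_m\one_{\{|F_m|\le y\}}$. Then $\|F_m''\|_{*9/8}\le y^{-1/9}N^{o(1)}$, so (\ref{transfer}) gives
$$\sum_m\E|\mathcal TF_m''|\le\mathcal V\,y^{-1/9}N^{o(1)}.$$
The density bound in Lemma \ref{dec} gives $\sum_m\E(\mathcal TF_m')^2\le\mathcal V\,y^2N^{o(1)}$. For $m\ne m'$, apply Lemma \ref{dec} to $J_0,J_m,J_{m'}$:
$$\E(\mathcal TF_m'\,\mathcal TF_{m'}')=\iint\phi(o,o')\,\E^\otimes\big(\varrho_{(o,o')}\,\mathcal TF_m'\,\mathcal TF_{m'}'\big)\dd o\dd o'.$$
If $\phi\varrho$ is replaced by $\phi(0)$, the integral vanishes, as is seen by conditioning on $S^0$. The cost of the replacement is at most $b^{2H_0}\phi(0)R^{-\tau}y^2N^{o(1)}$. The pair $(m,m')$ is determined by the order of the three blocks and the two gaps between them. So the sum of $b^{2H_0}\phi(0)$ over all pairs is $\cO(\mathcal V^2)$. Altogether,
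$$\E\Big|\sum_m\mathcal TF_m\Big|\le\mathcal V\,N^{o(1)}\big(y^{-1/9}+y\mathcal V^{-1/2}+yR^{-\tau/2}\big)\le C\mathcal VN^{-c},$$
since $R$ grows like a positive power of $N$. With (\ref{visits}) this proves the lemma. $\square$

\subsection{Proof of Theorem \ref{signthm}(b)}

The variables $T_i$ for two admissible values of $\eta$ differ by $\cO(\zeta)$. By Proposition \ref{signs}, the difference of the two corresponding sums $\sqrt n\,u^{(n)}(\bar T)$ has second moment at most $C\sum_{d\ge0}\min\{\zeta^2,(1+d)^{-1-\kappa}\}\to0$. By (\ref{pilot}) we may therefore take $\eta=H_0$.

We use Theorem 6.3.1 of Nourdin and Peccati (2012). It states that a sequence of centred square-integrable Gaussian functionals is asymptotically normal under three conditions: the variance of each chaos component converges, with summable limits; all nontrivial contractions of each kernel tend to zero; and the variance of the components of order above $r$ tends to zero uniformly as $r\to\infty$.

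\emph{The kernels.} Let $\mathbf e_i$ be the vector consisting of $e_{i,0}=Z_{i+1}-Z_i$ and the second differences of $Z$ centred at the indices $j$ with $|j-i|<k^*$. Then $\bar T_i=F_i(\mathbf e_i)$ for a bounded even function $F_i$. The covariance of $\mathbf e_i$ converges, uniformly in $i$, to the nondegenerate covariance for fBm. By Proposition \ref{cov}(a), with $d=|i-j|$,
\begin{equation}\label{legs}
|\E e_{i,0}e_{j,0}|\le C(1+d)^{-2\tau},\qquad|\E e_{i,a}e_{j,a'}|\le C(1+d)^{-1-2\tau}\quad\text{if }(a,a')\ne(0,0).
\end{equation}
The $r$th kernel of $\bar T_i$ is a combination of the tensors $e_{i,a_1}\otimes\dots\otimes e_{i,a_r}$. Its coefficients are the $r$th derivatives of $\mathbf x\mapsto\E F_i(\mathbf e_i+\mathbf x)/r!$ at zero, and they are bounded for each $r$.

Consider the coefficient of $e_{i,0}^{\otimes r}$ for $0\le r\le1/\tau$. Shifting $e_{i,0}$ by $x$ shifts both normalized increments of lag $k$ by $xk^{1-H_i}/s_i$. So this coefficient has the form
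$$\sum_ka_kk^{r(1-H_i)}\Psi_{i,r}(\beta_ik^{2-2H_i})+\cO(N^{-1}\log N),$$
where $\Psi_{i,r}$ is smooth, uniformly in $i$, and $\Psi_{i,0}(0)=0$. Expand $\Psi_{i,r}$ to order $\lceil1/\tau\rceil$ and use (\ref{Q}). The coefficient is then seen to be $\cO(N^{-1}\log N)$. These terms, including the mean, contribute $\cO(\sqrt nN^{-1}\log N)\to0$ in $L^2$, and we delete them.

\emph{The three conditions.} For each $r$, the covariances of the remaining components now have a bound that is summable in $d$. So their variances converge, by dominated convergence.

The squared norm of a contraction of order $1\le l\le r-1$ is bounded by finitely many sums over four indices, each multiplied by $Cn^{-2}$. The indices form a cycle whose sides carry $l,r-l,l,r-l$ covariances from (\ref{legs}). At least two sides carry a summable factor. For $r\le1/\tau$ this is because each vertex has a second difference. For $r>1/\tau$ it is because $2\tau\max\{l,r-l\}>1$. A third side gives the factor $(1+d)^{-2\tau}$, and any three sides form a path. Each sum is therefore $\cO(n^{2-2\tau})$, and the contractions tend to zero.

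The orthogonal projection from the span of $\mathbf e_i$ to that of $\mathbf e_j$ has norm at most $\min\{1,Cd^{-2\tau}\}$. The correlation between their $r$th chaoses is at most the $r$th power of this number. For $r>1/\tau$, the variance of the components of $\sqrt n\,u^{(n)}(\bar T)$ of order above $r$ is thus at most $C$ times the largest such variance for a single $\bar T_i$. As $N\to\infty$ the latter converges to its value for fBm, which tends to zero as $r\to\infty$. This proves asymptotic normality. By Proposition \ref{signs} and dominated convergence, the limiting variance is $\Sigma(H(t_0))\int\mathsf w^2$, and it is finite.

\emph{Positivity.} The spectral density of fractional Gaussian noise is at least $c|1-e^{\ii\xi}|^2$. Hence fBm on $\mathbb Z$ has the same increments in law as $Z_i=Z_i'+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. nondegenerate normal variables independent of $Z'$. Condition on $Z'$ and on all $\varepsilon_i$ with $i\notin(2k^*+1)\mathbb Z$. Then $\sum_jT_j$ splits into independent terms, one for each remaining index $i$. Apart from the two boundary terms, such a term, as a function of $Z_i$, has a jump of size $4|a_1|$ at $Z_{i+1}$ whenever $Z_{i-1}<Z_{i+1}<Z_{i+2}$. This event has positive probability, and $a_1=Q_\eta(0)\ne0$. So the variance of the sum grows at least linearly, and $\Sigma(H(t_0))>0$. $\square$

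\end{document}
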